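\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\fS}{\mathcal{S}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ve}{\varepsilon}

\title{Eight States Are Necessary and Sufficient for the Almost Sure Divergence of Differential Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential temporal difference (TD) learning evaluates a policy under the average-reward criterion, using a hyperparameter $\eta>0$ for the relative speed of its reward-rate estimate. \citet{az} found a 25-state problem on which, with a global clock in the learning rates, the associated ODE is unstable for $\eta$ in a short interval. They left the almost sure divergence of the algorithm open. This work proves almost sure divergence and determines exactly how many states it needs. With at most seven states, differential TD converges for every $\eta$. With eight or more states, for every $\eta_0>0$ there is a problem on which it diverges almost surely, from every initialization and for every $\eta\geq\eta_0$. We also find the exact growth rate of the iterates and classify the possible stability regions in $\eta$: they are precisely the finite unions of open intervals that contain all sufficiently small positive numbers.
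\end{abstract}

\section{Introduction}

Differential TD \citep{wan} is a basic off-policy evaluation algorithm in average-reward reinforcement learning. It updates a value estimate and a reward-rate estimate with the same TD error, using learning rates whose ratio is a constant $\eta>0$. Its original convergence proof covers every $\eta$, but it indexes the learning rate by the number of visits to the current state (a local clock). Implementations normally index it by time (a global clock).

The global clock is less well understood. \citet{blaser} prove convergence in the on-policy case, for doubly stochastic target chains, and for $\eta$ below a problem-dependent threshold. \citet{az} show that the associated ODE can be unstable. Their smallest counterexample has 25 states and fails to be stable exactly for $\eta\in[1/550,3/550]$. They also prove that the set of stable $\eta$ is always a finite union of open intervals.

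Three questions remain. How small can an unstable problem be? Which values of $\eta$ can be unstable, and in particular, is a choice such as $\eta=1$ safe? Finally, does the stochastic algorithm itself diverge? \citet{az} observe divergence in simulations and pose its proof as an open problem.

We answer all three. The main result, Theorem~\ref{thm:main}, is a sharp threshold that does not depend on $\eta$. Differential TD with a global clock converges on every ergodic problem with at most seven states. For every $n\geq8$ and $\eta_0>0$, there is an $n$-state problem on which it diverges with probability one for all $\eta\geq\eta_0$, all initializations, and all standard learning rates. Thus 25 is replaced by the optimal number 8, a short interval by a half-line, and instability of the ODE by divergence of the iterates.

Two further results apply to problems of any size. Theorem~\ref{thm:regions} shows that every finite union of open intervals containing an interval $(0,\eta_0)$ is the stability region of some problem. Theorem~\ref{thm:div} converts an unstable eigenvalue into almost sure divergence at an exact rate. It also covers the 25-state problem of \citet{az}, where the noise vanishes at the solution.

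\section{Background}

Consider a finite Markov decision process (MDP) with state space $\fS$, $n\doteq|\fS|$, transition function $p$, and reward function $r$. A behavior policy $\mu$ generates transitions $Y_t\doteq(S_t,A_t,S_{t+1})$, and a target policy $\pi$ is to be evaluated. We write $P_\pi,P_\mu$ for the two transition matrices, $r_\pi$ for the expected reward vector of $\pi$, and $J_\pi$ for its average reward. A triple $y=(s,a,s')$ is \emph{feasible} if $\mu(a|s)p(s'|s,a)>0$. For such $y$, let $\rho(y)\doteq\pi(a|s)/\mu(a|s)$, and let $\rho_{\max}$ be the largest of these ratios. The all-one vector is $e$, and $e_s$ is a standard basis vector.

Starting from a deterministic pair $(v_0,\hat J_0)$, differential TD with a global clock is
\begin{equation}\label{eq:td}
\begin{aligned}
\delta_t&=r(S_t,A_t)-\hat J_t+v_t(S_{t+1})-v_t(S_t),\\
v_{t+1}&=v_t+\alpha_t\rho(Y_t)\delta_te_{S_t},\qquad
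\hat J_{t+1}=\hat J_t+\eta\alpha_t\rho(Y_t)\delta_t .
\end{aligned}
\end{equation}
The following assumptions, which are those of \citet[Appendix~C]{az}, hold throughout.

\begin{assumption}\label{as:chain}
$P_\pi$ and $P_\mu$ are irreducible and aperiodic, and $\mu(a|s)>0$ whenever $\pi(a|s)>0$.
\end{assumption}

\begin{assumption}\label{as:lr}
The learning rates are deterministic, positive, and nonincreasing, with $\sum_t\alpha_t=\infty$, $\sum_t\alpha_t^2<\infty$, and $\alpha_t-\alpha_{t+1}=O(\alpha_t^2)$.
\end{assumption}

By a \emph{problem} we mean an MDP and two policies satisfying Assumption~\ref{as:chain}. Let $d_\mu$ be the stationary distribution of $P_\mu$, and define
\[
L\doteq\operatorname{diag}(d_\mu)(I-P_\pi),\qquad A_\eta\doteq L+\eta d_\mu e^\top .
\]
The solutions of $v=r_\pi-J_\pi e+P_\pi v$ form a line with direction $e$. Let $v_*$ be the solution with $J_\pi-\eta e^\top v_*=\hat J_0-\eta e^\top v_0$. Since \eqref{eq:td} conserves $\hat J_t-\eta e^\top v_t$, the error $x_t\doteq v_t-v_*$ obeys
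\begin{equation}\label{eq:error}
x_{t+1}=x_t+\alpha_t\rho(Y_t)\bigl(\delta_*(Y_t)+x_t(S_{t+1})-x_t(S_t)-\eta e^\top x_t\bigr)e_{S_t},
\end{equation}
where $\delta_*(s,a,s')\doteq r(s,a)-J_\pi+v_*(s')-v_*(s)$ does not depend on the initialization. We have $\E[\rho(Y_t)\delta_*(Y_t)\mid S_t]=0$, so the associated ODE is $\dot x=-A_\eta x$.

A matrix is \emph{positive stable} if all its eigenvalues have positive real part. The \emph{stability region} of a problem is $\Pi\doteq\{\eta>0: A_\eta\text{ is positive stable}\}$. We use the following known facts.

\begin{lemma}[\citealp{blaser,az}]\label{lem:known}
For every problem:
\begin{enumerate}[label=(\roman*),nosep]
\item every nonzero eigenvalue of $L$ has positive real part;
\item $A_\eta$ is nonsingular for every $\eta>0$;
\item $\Pi$ is a finite union of open intervals and contains $(0,\eta_0)$ for some $\eta_0>0$;
\item if $\eta\in\Pi$, then $v_t\to v_*$ almost surely.
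\end{enumerate}
\end{lemma}

In \citet{az}, (i) is Lemma~4.2, (ii) is part of the proof of Theorem~4.3, and (iii) is Theorem~4.4 with Lemma~A.1. Part (iv) is in their Appendix~C and rests on \citet{liu}.

\section{How Many States Does Instability Need?}\label{sec:seven}

We show that with at most seven states no eigenvalue of $A_\eta$ can reach the imaginary axis. The proof reduces all choices of $P_\pi$, $d_\mu$, and $\eta$ to one inequality about the disc
\[
\D\doteq\{f\in\mathbb C:|f-\tfrac12|\leq\tfrac12\}=\{f\in\mathbb C:|f|^2\leq\Re f\}.
\]

\begin{lemma}\label{lem:disc}
If $f_1,\dots,f_6\in\D$, then $\Re(1+f_1+f_1f_2+\dots+f_1f_2\cdots f_6)>0$.
\end{lemma}

\begin{proof}
Suppose $|w-c|^2\leq R$, $f\in\D$, and $0<c<2b$. Put $K\doteq c(2b-c)$. Since $\Re f\geq|f|^2$, we have $|cf-b|^2+K|f|^2\leq b^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:step}
|(1+fw)-(1+b)|^2\leq\bigl(|cf-b|+|f|\sqrt R\bigr)^2\leq b^2(1+R/K).
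\end{equation}
Let $w_1\doteq1$ and $w_{k+1}\doteq1+f_{7-k}w_k$, so that the sum in the statement is $w_7$. We have $|w_2-1.5|^2\leq0.25$. Four applications of \eqref{eq:step} give $|w_k-c_k|^2\leq R_k$ for $k\leq6$, as follows.
\begin{center}
\begin{tabular}{ccccccl}
\toprule
$k$&$c_k$&$R_k$&$b$&$K$&$c_{k+1}$&$b^2(1+R_k/K)\leq R_{k+1}$\\
\midrule
2&1.5&0.25&0.9&0.45&1.9&$0.81\cdot0.70/0.45=1.26$\\
3&1.9&1.26&1.2&0.95&2.2&$1.44\cdot2.21/0.95\leq3.35$\\
4&2.2&3.35&1.6&2.2&2.6&$2.56\cdot5.55/2.2\leq6.5$\\
5&2.6&6.5&2&3.64&3&$4\cdot10.14/3.64\leq11.2$\\
\bottomrule
\end{tabular}
\end{center}
With $u\doteq\Re w_6$, the bound $|w_6-3|^2\leq11.2$ reads
\[
|w_6|^2\leq6u+2.2=(u+2)^2-(u-1)^2-0.8 .
\]
It follows that $u>-2$ and $|w_6|<u+2$. Hence $\Re w_7=1+\Re(f_1w_6)\geq1+(u-|w_6|)/2>0$.
\end{proof}

\begin{theorem}[Stability with Seven States]\label{thm:seven}
If $n\leq7$, then $A_\eta$ is positive stable for every $\eta>0$.
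\end{theorem}

\begin{proof}
Fix $\omega>0$. By Lemma~\ref{lem:known}(i), we may define $y\doteq i\omega(i\omega I+L)^{-1}d_\mu$. We will prove
\begin{equation}\label{eq:pr}
\Re(e^\top y)>0 .
\end{equation}
This suffices. Indeed, it makes $e^\top y/(i\omega)$ nonreal, so
\[
\det(i\omega I+A_\eta)=\det(i\omega I+L)\Bigl(1+\eta\frac{e^\top y}{i\omega}\Bigr)\neq0 .
\]
By conjugation and Lemma~\ref{lem:known}(ii), $A_\eta$ then has no eigenvalue on the imaginary axis for any $\eta>0$. It is positive stable for small $\eta$, and hence for all $\eta$ by continuity.

To prove \eqref{eq:pr}, consider the sinusoids $y_s(\theta)\doteq\Re(\exp(i\theta)y_s)$ and their upper envelope $h(\theta)\doteq\max_sy_s(\theta)$. Multiply $i\omega y+Ly=i\omega d_\mu$ by $\exp(i\theta)$ and take real parts. This gives
\[
\omega y_s'(\theta)=-(Ly(\theta))_s-\omega d_\mu(s)\sin\theta .
\]
If $y_s(\theta)=h(\theta)$, then $(Ly(\theta))_s\geq0$, and therefore
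\begin{equation}\label{eq:max}
y_s'(\theta)\leq-d_\mu(s)\sin\theta .
\end{equation}
Two different sinusoids of this form agree at no more than one point of $(0,\pi)$. So a sinusoid that leaves the envelope cannot rejoin it within that interval. Thus there are $0=\theta_0<\dots<\theta_m=\pi$ and \emph{distinct} states $s_0,\dots,s_{m-1}$ with $h=y_{s_k}(\cdot)$ on $[\theta_k,\theta_{k+1}]$.

By \eqref{eq:max}, $h$ is strictly decreasing on $[0,\pi]$. Since $h(0)=\max_s\Re y_s$ and $h(\pi)=-\min_s\Re y_s$, we get $h(0)>h(\pi)\geq-h(0)$, so $h(0)>0$. If $h(\pi)\leq0$, then every $\Re y_s$ is nonnegative and \eqref{eq:pr} follows.

Otherwise all the numbers $h_k\doteq h(\theta_k)$ are positive. For $k<m$ and all real $\theta$,
\[
y_{s_k}(\theta)=h_k\cos(\theta-\theta_k)+y_{s_k}'(\theta_k)\sin(\theta-\theta_k),
\]
and $y'_{s_k}(\theta_k)\leq0$ by \eqref{eq:max}. Evaluating at $\theta=0$ and at $\theta=\theta_{k+1}$ yields
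\[
\Re y_{s_k}\geq h_k\cos\theta_k,\qquad h_{k+1}\leq h_k\cos(\theta_{k+1}-\theta_k).
\]
The second inequality says that $f_k\doteq(h_k/h_{k-1})\exp(i(\theta_k-\theta_{k-1}))$ lies in $\D$ for $1\leq k<m$. Set $f_k\doteq1$ for $m\leq k<n$ and $f_k\doteq0$ for $n\leq k\leq6$. The state $s_{m-1}$ attains the envelope at $\pi$, so it minimizes $\Re y_s$. Consequently,
\[
\Re(e^\top y)\geq\sum_{k=0}^{m-1}h_k\cos\theta_k+(n-m)h_{m-1}\cos\theta_{m-1}
=h_0\Re(1+f_1+\dots+f_1\cdots f_6).
\]
The right side is positive by Lemma~\ref{lem:disc}.
\end{proof}

\section{Counterexamples}\label{sec:counter}

We now show that Theorem~\ref{thm:seven} is sharp, and then determine all stability regions. Define
\[
\lambda\doteq\max\{\Re z:z\text{ is an eigenvalue of }-A_\eta\}.
\]
Two properties of the examples will be needed in Section~\ref{sec:div}.
\begin{enumerate}[label=(C\arabic*)]
\item The undirected graph on $\fS$ with an edge $\{s,s'\}$ for every feasible $y=(s,a,s')$ with $\rho(y)=0$ is connected.
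\item Some eigenvalue of $-A_\eta$ with real part $\lambda$ has a left eigenvector with no zero entry.
\end{enumerate}
It is convenient to build problems from a \emph{Laplacian}, by which we mean an irreducible matrix $\Lambda$ with nonpositive off-diagonal entries and $\Lambda e=0$. We call $-\Lambda_{ss'}$ the rate from $s$ to $s'$. The two-action MDP in the next proof is the one used in the experiments of \citet{az}.

\begin{lemma}\label{lem:real}
Let $\Lambda$ be a Laplacian, $u$ a positive vector, and $\sigma>0$, with $\sigma\Lambda_{ss}<u_s$ for all $s$. Put $Z\doteq e^\top u$ and $F(z)\doteq e^\top(zI+\Lambda)^{-1}u$. There is a two-action problem satisfying (C1) with
\[
d_\mu=u/Z,\qquad P_\pi=I-\sigma\operatorname{diag}(u)^{-1}\Lambda .
\]
The eigenvalues of $-A_\eta$ with nonnegative real part are exactly the numbers $\sigma z/Z$ with $z\neq0$, $\Re z\geq0$, and $F(z)+\sigma/\eta=0$. A corresponding left eigenvector is $e^\top(zI+\Lambda)^{-1}$.
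\end{lemma}

\begin{proof}
The matrix $P_\pi$ is stochastic and irreducible, with positive diagonal. Let $\kappa\doteq\frac12\min_sd_\mu(s)$. Give action $a_0$ the transition matrix $P_\pi$, and action $a_1$ the positive stochastic matrix $(ed_\mu^\top-\kappa P_\pi)/(1-\kappa)$. Let $\pi$ always choose $a_0$, and let $\mu$ choose it with probability $\kappa$. Then $P_\mu=ed_\mu^\top$, and both Assumption~\ref{as:chain} and (C1) hold.

We have $A_\eta=\frac\sigma Z(\Lambda+\frac\eta\sigma ue^\top)$, which is nonsingular. For $z\neq0$ with $\Re z\geq0$, the matrix $zI+\Lambda$ is invertible by Lemma~\ref{lem:known}(i). The remaining claims follow from
\begin{align*}
\det(zI+\Lambda+\tfrac\eta\sigma ue^\top)&=\det(zI+\Lambda)\bigl(1+\tfrac\eta\sigma F(z)\bigr),\\
e^\top(zI+\Lambda)^{-1}(zI+\Lambda+\tfrac\eta\sigma ue^\top)&=\bigl(1+\tfrac\eta\sigma F(z)\bigr)e^\top .\qedhere
\end{align*}
\end{proof}

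\begin{example}[Instability with Eight States]\label{ex:eight}
Let $n\geq8$, and label the states $0,\dots,n-1$ modulo $n$. The target chain either stays at $j$ or moves to $j-1$, and $d_\mu$ is proportional to $u$, where
\begin{center}
\begin{tabular}{lcccc}
\toprule
&$j=0$&$1\leq j\leq6$&$j=7$&$8\leq j<n$\\
\midrule
$P_\pi(j,j-1)$&$\ve^3$&$j\ve$&$\ve^2$&$\ve^2$\\
$u_j$&$1$&$\ve$&$1/\ve$&$\ve$\\
\bottomrule
\end{tabular}
\end{center}
There is $\ve_n\in(0,1/6)$ such that, for every $\ve\in(0,\ve_n]$ and every $\eta\geq\ve$, we have $\lambda>0$ and (C2) holds.
\end{example}

\begin{proof}
This is the problem of Lemma~\ref{lem:real} with $\sigma=\ve^2$ and $(\Lambda x)_j=k_j(x_j-x_{j-1})$, where $k_j=j$ for $1\leq j\leq6$, $k_7=1/\ve$, and $k_j=\ve$ otherwise. Write $F_\ve$ for its function $F$.

First, we find the limit of $F_\ve$. The vector $x=(zI+\Lambda)^{-1}u$ solves
\begin{align*}
(z+\ve)x_0-\ve x_{n-1}&=1,&(z+j)x_j-jx_{j-1}&=\ve\quad(1\leq j\leq6),\\
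(1+\ve z)x_7-x_6&=1,&(z+\ve)x_j-\ve x_{j-1}&=\ve\quad(8\leq j<n).
\end{align*}
At $\ve=0$ this system is triangular, and it is nonsingular for $\Re z>0$. Its solution is $x_j=j!/(z(z+1)\cdots(z+j))$ for $0\leq j\leq6$, $x_7=1+x_6$, and $x_j=0$ for $j\geq8$. Summing, we see that as $\ve\to0$, locally uniformly on $\Re z>0$,
\[
F_\ve(z)\longrightarrow F_0(z)=\frac{q(z)}{z(z+1)\cdots(z+6)},
\]
where
\[
q(z)=z^7+22z^6+197z^5+932z^4+2556z^3+4320z^2+5040z+5760 .
\]

Next, we show that $q$ has a root with positive real part. Direct evaluation gives
\[
q(i\sqrt2)=672+708\sqrt2\,i,\qquad q'(i\sqrt2)=-6412+1712\sqrt2\,i .
\]
Since $-6412\cdot672+2\cdot1712\cdot708=-1884672$, the quotient $q'/q$ has negative real part at $i\sqrt2$. This quotient is the sum of $1/(i\sqrt2-z_k)$ over the roots $z_k$ of $q$, and a root with $\Re z_k\leq0$ contributes a term with nonnegative real part. So some root $z_*$ has $\Re z_*>0$.

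Take a circle about $z_*$, of radius less than $\Re z_*/2$, on which $F_0$ does not vanish. For $\eta\geq\ve$ we have $|F_\ve+\sigma/\eta-F_0|\leq|F_\ve-F_0|+\ve$. For small $\ve$, this is less than $|F_0|$ on the circle. By Rouch\'e's theorem, $F_\ve+\sigma/\eta$ has a zero inside. Lemma~\ref{lem:real} gives $\lambda>0$.

Finally, we check (C2). An eigenvalue with real part $\lambda$ has the form $\sigma z/Z$ with $\Re z\geq\Re z_*/2$. Let $\ell^\top\doteq e^\top(zI+\Lambda)^{-1}$, $m_j\doteq(z+k_j)\ell_j$, and $f_j\doteq k_j/(z+k_j)$. Then $f_j\in\D$ because $\Re(1/f_j)\geq1$, and
\[
m_j=1+f_{j+1}m_{j+1}.
\]
Whenever $k_j=\ve$, we have $f_j=O(\ve)$ uniformly in $\eta$. Iterating once around the cycle gives $|m_j|\leq n+|f_0||m_j|$, so $|m_j|\leq2n$ for small $\ve$. Hence $m_j=1+O(\ve)$ for $7\leq j<n$, and
\[
m_j=1+f_{j+1}+\dots+f_{j+1}\cdots f_7+O(\ve)\qquad(1\leq j\leq6).
\]
By compactness, the real part in Lemma~\ref{lem:disc} has a positive lower bound on $\D^6$. Padding with zeros, we conclude that $\Re m_j>0$ for $1\leq j<n$ when $\ve$ is small. Then also $m_0=f_1(1+z+m_1)\neq0$.
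\end{proof}

In Example~\ref{ex:eight} stability is lost for all large $\eta$, whereas in the example of \citet{az} it returns. The next theorem shows that every pattern allowed by Lemma~\ref{lem:known}(iii) occurs, with arbitrary endpoints. Isolated unstable values of $\eta$ are included.

\begin{theorem}[All Stability Regions]\label{thm:regions}
A set $\Pi\subseteq(0,\infty)$ is the stability region of some problem if and only if it is a finite union of open intervals and contains $(0,\eta_0)$ for some $\eta_0>0$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:known}(iii), and Theorem~\ref{thm:seven} realizes $\Pi=(0,\infty)$. For any other such $\Pi$, there are $k\geq1$ and numbers $0\leq a_j\leq b_j<\infty$ such that, for $\eta>0$,
\begin{equation}\label{eq:target}
\eta\notin\Pi\iff1/\eta\in\textstyle\bigcup_{j=1}^k[a_j,b_j].
\end{equation}
We design a function $F$ with one pair of complex poles for each interval, and then realize it.

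\emph{Step 1: a family of functions.} Let $\omega_j\doteq j$. For $\beta\in\mathbb C^k$ with $|\beta_j-1|<1/2$, set $r_j\doteq i\ve\beta_j/\omega_j$ and
\begin{equation}\label{eq:F}
F(z)\doteq\frac1z+\sum_{j=1}^k\Bigl(\frac{r_j}{z+\ve-i\omega_j}+\frac{\bar r_j}{z+\ve+i\omega_j}\Bigr).
\end{equation}
We keep $|\ve|$ small enough that $\sum_j|r_j|\leq1/8$. Substituting $z=i\omega_j+\ve(\zeta-1)$ gives
\[
F(z)=\frac{i\beta_j}{\omega_j\zeta}+\frac1{i\omega_j}+\ve E_j(\zeta,\ve,\beta).
\]
Here $E_j$ is holomorphic in $\zeta$ and smooth in all variables, with bounded derivatives, for $|\zeta|\leq4$ and $\ve$ near $0$. For real $c$, the equation $F(z)+c=0$ becomes
\[
\zeta=\frac{\beta_j}{1+i\omega_jc+i\omega_j\ve E_j(\zeta,\ve,\beta)} .
\]
Since $|1+i\omega_jc|\geq1$, the right side is, for small $|\ve|$, a contraction from $|\zeta|\leq4$ into $0<|\zeta|\leq3$, uniformly in $c\in\R$ and $\beta$. Its fixed point $\zeta_j(c,\ve,\beta)$ is smooth, also at $\ve=0$. Uniformly in $c$ and $\beta$,
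\begin{equation}\label{eq:phi}
\varphi_j(c,\ve,\beta)\doteq\Re\zeta_j-1=\frac{\Re\beta_j+\omega_jc\Im\beta_j}{1+\omega_j^2c^2}-1+O(\ve).
\end{equation}

Let $\ve>0$ be small and $c>0$. The function $F+c$ has $2k+1$ zeros. We have found $2k$ distinct nonreal ones, namely $i\omega_j+\ve(\zeta_j-1)$ and their conjugates, with real parts $\ve\varphi_j$. The last zero is therefore real. It is negative, because $0$ is a pole and $F(z)\geq(1-2\sum_j|r_j|)/z>0$ for $z>0$. Thus $F+c$ has a zero with $\Re z\geq0$ if and only if $\varphi_j(c,\ve,\beta)\geq0$ for some $j$.

\emph{Step 2: placing the endpoints.} At $(\ve,\beta)=(0,e)$ we have $\varphi_j=-\omega_j^2c^2/(1+\omega_j^2c^2)$. By smoothness and \eqref{eq:phi}, there are $c_0>0$ and a neighborhood of $(0,e)$ in which every $\varphi_j$ is strictly concave on $[-c_0,c_0]$ and negative on $[c_0,\infty)$. Consider the $2k$ real equations
\begin{equation}\label{eq:ift}
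\varphi_j(\sigma a_j,\ve,\beta)=0,\qquad
\int_0^1\partial_c\varphi_j\bigl(\sigma a_j+t\sigma(b_j-a_j),\ve,\beta\bigr)\,dt=0 .
\end{equation}
At $\ve=\sigma=0$ they read $\Re\beta_j-1=0$ and $\omega_j\Im\beta_j=0$. The implicit function theorem gives a continuous solution $\beta(\ve,\sigma)$ near $(0,0)$ with $\beta(0,0)=e$.

By \eqref{eq:ift}, $\varphi_j$ vanishes at $\sigma a_j$ and $\sigma b_j$, and its derivative also vanishes there if $a_j=b_j$. For all small $\ve,\sigma>0$, strict concavity now gives $\{c\geq0:\varphi_j\geq0\}=[\sigma a_j,\sigma b_j]$. By \eqref{eq:target}, $F+\sigma/\eta$ has a zero with $\Re z\geq0$ exactly when $\eta\notin\Pi$.

\emph{Step 3: realization.} Fix such an $\ve$. Choose $N\geq3$ so large that, with $\vartheta\doteq2\pi/N$, all the numbers
\[
\nu_j^\pm\doteq\frac12\Bigl(\frac{\ve}{1-\cos\vartheta}\pm\frac{\omega_j}{\sin\vartheta}\Bigr)
\]
are positive. On $(\mathbb Z/N\mathbb Z)^k$, let coordinate $j$ move by $\pm1$ at rate $\nu_j^\pm$. Add $M\doteq N^k$ further copies of the origin. Each copy has the outgoing rates of the origin, and each rate into the origin is split equally among its $M+1$ copies. This defines a Laplacian $\Lambda$ on $2M$ states.

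The function $\chi_j(s)\doteq\exp(i\vartheta s_j)$, equal to $1$ on all copies of the origin, satisfies $\Lambda\chi_j=(\ve-i\omega_j)\chi_j$ and $e^\top\chi_j=M$. Therefore
\[
u\doteq\frac{e}{2M}+\frac1M\sum_{j=1}^k(r_j\chi_j+\bar r_j\bar\chi_j)
\]
has all entries at least $1/(4M)$, and $e^\top(zI+\Lambda)^{-1}u$ equals \eqref{eq:F}. Neither $\Lambda$ nor $M$ depends on $\sigma$, so we may take $\sigma<1/(4M\max_s\Lambda_{ss})$. Lemma~\ref{lem:real} then gives a problem with stability region $\Pi$.
\end{proof}

\section{Almost Sure Divergence}\label{sec:div}

An unstable eigenvalue does not by itself force the iterates to diverge, since they might stay near the stable subspace. We now rule this out. Call a problem \emph{noisy} if $\rho(y)\delta_*(y)\neq0$ for some feasible $y$. Put $\tau_t\doteq\sum_{k<t}\alpha_k$. We say that the iterates \emph{diverge at rate $\lambda$} if
\[
\lim_{t\to\infty}\frac{\log\|v_t\|_2}{\tau_t}
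=\lim_{t\to\infty}\frac{\log\operatorname{dist}(v_t,\operatorname{span}\{e\})}{\tau_t}=\lambda
\qquad\text{almost surely}.
\]
The second limit shows that the divergence is not merely a drifting additive constant. Some statements below use the condition
\begin{equation}\label{eq:small}
\alpha_0\rho_{\max}(1+\eta)<1,
\end{equation}
which makes every update invertible.

\begin{theorem}[From Instability to Divergence]\label{thm:div}
Suppose $\lambda>0$. The iterates diverge at rate $\lambda$ in each of the following cases:
\begin{enumerate}[label=(\alph*),nosep]
\item for Lebesgue-almost every $(v_0,\hat J_0)$, if \eqref{eq:small} holds;
\item for every $(v_0,\hat J_0)$, if (C1) and (C2) hold and the problem is noisy;
\item for every $(v_0,\hat J_0)$ with $v_0\neq v_*$, if (C1), (C2), and \eqref{eq:small} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
We follow the direction of the error rather than the error itself. Let $\fF_t$ be generated by $S_0,A_0,\dots,S_t$, and put $\gamma_t\doteq\sum_{k\geq t}\alpha_k^2$. Since $\alpha_{t+1}/\alpha_t\to1$, we have $\alpha_t^2=o(\gamma_t)$. Constants $C$ and the constants in $O(\cdot)$ are deterministic and do not depend on the initialization.

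\emph{Step 1: a linear recursion with martingale noise.} Let $z_t\doteq(x_t,1)\in\R^{n+1}$ if the problem is noisy, and $z_t\doteq x_t\in\R^n$ otherwise. Then \eqref{eq:error} reads
\begin{equation}\label{eq:lin}
z_{t+1}=(I+\alpha_tB(Y_t))z_t,\qquad B(y)z\doteq\rho(y)\delta(y;z)e_s,
\end{equation}
where $\delta(y;z)\doteq\xi\delta_*(y)+x(s')-x(s)-\eta e^\top x$ for $z=(x,\xi)$. If the problem is not noisy, the term with $\xi$ is omitted. The stationary mean $\bar B$ of $B(Y_t)$ is $\operatorname{diag}(-A_\eta,0)$ or $-A_\eta$, respectively. Note that
\begin{equation}\label{eq:inj}
\rho(y)\delta(y;z)=0\text{ for all feasible }y\quad\Longrightarrow\quad z=0 .
\end{equation}
Indeed, the premise gives $\bar Bz=0$, so $x=0$ by Lemma~\ref{lem:known}(ii). In the noisy case it then gives $\xi=0$.

We have $\det(I+\alpha_tB(y))=1-\alpha_t\rho(y)(\eta+\mathbf 1_{s\neq s'})$, which is positive under \eqref{eq:small}. So $z_t$ never vanishes in cases (b) and (c).

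Since $P_\mu$ is irreducible, the Poisson equation
\[
H(s)-\textstyle\sum_{s'}P_\mu(s,s')H(s')=\E[B(Y_t)\mid S_t=s]-\bar B
\]
has a matrix-valued solution. Then $N(y)\doteq B(y)-\bar B+H(s')-H(s)$ satisfies $\E[N(Y_t)\mid\fF_t]=0$. Let $w_t\doteq(I+\alpha_tH(S_t))z_t$. By Assumption~\ref{as:lr}, for all $t$ beyond a deterministic time,
\begin{equation}\label{eq:w}
w_{t+1}=\bigl(I+\alpha_t\bar B+\alpha_tN(Y_t)+O(\alpha_t^2)\bigr)w_t .
\end{equation}
We consider only large times from now on. Steps 2 and 3 apply to any solution of \eqref{eq:lin} started at a large time $T$ from a nonzero $\fF_T$-measurable vector.

\emph{Step 2: a dichotomy.} Let $E_+$ be the real invariant subspace of $\bar B$ belonging to the eigenvalues with real part $\lambda$. Let $E_-$ be the one belonging to the other eigenvalues, and let $\Gamma$ project onto $E_+$ along $E_-$. Choose $b<a<\lambda$, with $b$ above the real parts of the eigenvalues on $E_-$. The real Jordan form provides an inner product, with norm $|\cdot|$, for which $E_+\perp E_-$ and
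\[
a|z|^2\leq\langle z,\bar Bz\rangle\leq(2\lambda-a)|z|^2\ \text{ on }E_+,\qquad
\langle z,\bar Bz\rangle\leq b|z|^2\ \text{ on }E_- .
\]
Put $\theta_t\doteq w_t/|w_t|$, $U_t\doteq\Gamma\theta_t$, and $X_t\doteq|U_t|\in[0,1]$. Expanding \eqref{eq:w} gives $\theta_{t+1}-\theta_t=O(\alpha_t)$ and
\begin{align}
\log|w_{t+1}|&=\log|w_t|+\alpha_t\langle\theta_t,(\bar B+N(Y_t))\theta_t\rangle+O(\alpha_t^2),\label{eq:log}\\
U_{t+1}&=U_t+\alpha_tg_t+\alpha_t\xi_t+O(\alpha_t^2),\label{eq:U}
\end{align}
where
\[
g_t\doteq\bar BU_t-\langle\theta_t,\bar B\theta_t\rangle U_t,\qquad
\xi_t\doteq\Gamma N(Y_t)\theta_t-\langle\theta_t,N(Y_t)\theta_t\rangle U_t .
\]
Both are bounded, $\E[\xi_t\mid\fF_t]=0$, and
\begin{equation}\label{eq:drift}
\langle U_t,g_t\rangle\geq(a-b)X_t^2(1-X_t^2)\geq0 .
\end{equation}
By \eqref{eq:U}, $X_{t+1}^2-X_t^2=2\alpha_t\langle U_t,g_t\rangle+2\alpha_t\langle U_t,\xi_t\rangle+O(\alpha_t^2)$. The series formed by the last two terms converge almost surely, and $X_t$ is bounded. Hence $\sum_t\alpha_t\langle U_t,g_t\rangle<\infty$, and $X_t$ converges. By \eqref{eq:drift} and $\sum_t\alpha_t=\infty$, its limit $X_\infty$ is $0$ or $1$.

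Similarly, \eqref{eq:log} shows that $\log|w_t|-\sum_{k<t}\alpha_k\langle\theta_k,\bar B\theta_k\rangle$ converges almost surely. On $\{X_\infty=0\}$ we get $\limsup_t\log|z_t|/\tau_t\leq b$. On $\{X_\infty=1\}$, all limit points of $\log|z_t|/\tau_t$ lie in $[a,2\lambda-a]$. The latter event says that the direction of $z_t$ approaches $E_+$, so it does not depend on the inner product. Letting $a\uparrow\lambda$ along a sequence gives $\log|z_t|/\tau_t\to\lambda$ on it.

We may regard $E_+$ as a subspace of $\R^n$, and we claim that $e\notin E_+$. Otherwise $d_\mu=A_\eta e/(\eta n)\in E_+$, so $E_+$ is invariant under $L$. Lemma~\ref{lem:known}(i) would then give $\operatorname{tr}(A_\eta|_{E_+})=\operatorname{tr}(L|_{E_+})+\eta>0$, whereas this trace is $-\lambda\dim E_+$. Thus, on $\{X_\infty=1\}$, both $\|v_t\|_2$ and $\operatorname{dist}(v_t,\operatorname{span}\{e\})$ are eventually within constant factors of $|z_t|$. It remains to show that $X_\infty=1$ almost surely in each case.

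\emph{Step 3: staying away from $E_-$.} Jensen's inequality, \eqref{eq:U}, and \eqref{eq:drift} give
\[
\E[X_{t+1}\mid\fF_t]\geq|U_t+\alpha_tg_t|-C\alpha_t^2\geq X_t-C\alpha_t^2 .
\]
Also $|X_{t+1}-X_t|\leq C\alpha_t$. Hence $X_\infty\geq X_t+W_t-C\gamma_t$, where $W_t\doteq\sum_{k\geq t}(X_{k+1}-\E[X_{k+1}\mid\fF_k])$ has, given $\fF_t$, mean zero and variance at most $C\gamma_t$. If $X_t\geq2C\gamma_t$, then $X_\infty=0$ forces $W_t\leq-X_t/2$. By Cantelli's inequality, there is a constant $C_1$ with
\begin{equation}\label{eq:stay}
\Pr(X_\infty=1\mid\fF_t)\geq\frac{X_t^2}{X_t^2+C_1\gamma_t}\qquad\text{on }\{X_t\geq C_1\gamma_t\}.
\end{equation}

\emph{Step 4: case (a).} Write the solutions of \eqref{eq:lin} as $\Phi_tz_0$. The matrices $\Phi_t$ are invertible by \eqref{eq:small}. The set
\[
\mathcal Z\doteq\{z:\textstyle\limsup_t\log|\Phi_tz|/\tau_t<\lambda\}
\]
is a random linear subspace. For large $T$, take the $\fF_T$-measurable initial vector for which $w_T$ is a fixed unit vector of $E_+$. Then $X_T=1$, and \eqref{eq:stay} shows that this vector lies outside $\mathcal Z$ with probability at least $1/(1+C_1\gamma_T)$. Letting $T\to\infty$, we find that $\mathcal Z$ is almost surely a proper subspace.

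So, almost surely, the set of $x_0$ with $z_0\in\mathcal Z$ lies in an affine hyperplane of $\R^n$. By Fubini's theorem, for almost every $x_0$ we have $z_0\notin\mathcal Z$ almost surely, and then $X_\infty=1$ by Step 2. The map $(v_0,\hat J_0)\mapsto x_0$ is affine and onto, which proves (a).

\emph{Step 5: the noise is transverse to $E_-$.} Assume (C1) and (C2). Define
\[
Q(s,\theta)\doteq\E\bigl[|\Gamma N(Y_t)\theta|^2\mid S_t=s\bigr],\qquad\bar Q(\theta)\doteq\textstyle\sum_sd_\mu(s)Q(s,\theta).
\]
Suppose $\theta\in E_-$ and $\bar Q(\theta)=0$. Then $N(y)\theta\in E_-$ for every feasible $y$. Let $\ell$ be the eigenvector in (C2), with a zero appended in the noisy case. It annihilates $E_-$, so with $\psi(s)\doteq\ell^\top H(s)\theta$,
\[
0=\ell^\top N(y)\theta=\rho(y)\delta(y;\theta)\ell_s+\psi(s')-\psi(s).
\]
Taking the transitions with $\rho(y)=0$ and using (C1), we see that $\psi$ is constant. Since $\ell_s\neq0$ for all $s\in\fS$, \eqref{eq:inj} gives $\theta=0$. By compactness, there are $c,c'>0$ with $\bar Q(\theta)\geq3c$ whenever $|\theta|=1$ and $|\Gamma\theta|\leq c'$.

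\emph{Step 6: cases (b) and (c).} Squaring \eqref{eq:U} and using \eqref{eq:drift} gives
\[
\E[X_{t+1}^2\mid\fF_t]\geq X_t^2+\alpha_t^2\bigl(Q(S_t,\theta_t)-CX_t-C\alpha_t\bigr).
\]
Choose quadratic forms $V(s,\cdot)$ with $V(s,\theta)-\sum_{s'}P_\mu(s,s')V(s',\theta)=Q(s,\theta)-\bar Q(\theta)$. Put $\Psi_t\doteq X_t^2+\alpha_t^2V(S_t,\theta_t)$. Since $\theta_{t+1}-\theta_t=O(\alpha_t)$ and $\alpha_{t+1}^2-\alpha_t^2=O(\alpha_t^3)$,
\[
\E[\Psi_{t+1}-\Psi_t\mid\fF_t]\geq\alpha_t^2\bigl(\bar Q(\theta_t)-CX_t-C\alpha_t\bigr).
\]
By Step 5, this is at least $c\alpha_t^2$ when $t$ is large and $X_t$ is below a fixed positive constant.

Fix a large $T$, and let $T'$ be the first $t\geq T$ with $X_t^2\geq c\gamma_T/4$. On $\{T'>T\}$, optional stopping at $T'\wedge m$, followed by $m\to\infty$, yields
\[
c\gamma_T\Pr(T'=\infty\mid\fF_T)\leq\bigl(\tfrac12\sqrt{c\gamma_T}+C\alpha_T\bigr)^2+C\alpha_T^2\leq\tfrac12c\gamma_T,
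\]
because $\alpha_T^2=o(\gamma_T)$. Thus $\Pr(T'<\infty\mid\fF_T)\geq1/2$. On $\{T'=t\}$ we have $X_t\geq\frac12\sqrt{c\gamma_T}\geq C_1\gamma_t$, so \eqref{eq:stay} applies. Therefore, for all large $T$,
\[
\Pr(X_\infty=1\mid\fF_T)\geq\frac{c}{2(c+4C_1)} .
\]
By L\'evy's zero--one law, the left side tends to the indicator of $\{X_\infty=1\}$. So this event has probability one.
\end{proof}

We can now combine the preceding results.

\begin{theorem}[Sharp Threshold for Divergence]\label{thm:main}
Consider differential TD with a global clock and any learning rates satisfying Assumption~\ref{as:lr}.
\begin{enumerate}[label=(\roman*),nosep]
\item On every problem with $n\leq7$ states, $v_t\to v_*$ and $\hat J_t\to J_\pi$ almost surely, for every $\eta>0$ and every initialization.
\item For every $n\geq8$ and $\eta_0>0$, there is a problem with $n$ states and two actions, not depending on the learning rates, such that for every $\eta\geq\eta_0$ and every initialization the iterates diverge almost surely, at rate $\lambda>0$.
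\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:seven}, Lemma~\ref{lem:known}(iv), and $\hat J_t=J_\pi+\eta e^\top x_t$. For (ii), take Example~\ref{ex:eight} with $\ve=\min\{\ve_n,\eta_0\}$ and reward $r(s,a)=\mathbf 1_{s=0}$. It satisfies (C1), (C2), and $\lambda>0$ for every $\eta\geq\eta_0$. It is noisy, because $(0,a_0,0)$ is feasible, has positive ratio $\rho$, and has $\delta_*=1-J_\pi>0$. Apply Theorem~\ref{thm:div}(b).
\end{proof}

Theorem~\ref{thm:div} also settles the family simulated by \citet{az}, which we recall. For an integer $m>22$, its states are $a_1,\dots,a_m,b,c$, and $\ve\doteq(m-22)/(m^2+m-2)$. We have $d_\mu(s)=\ve$ for $s\neq c$, $d_\mu(c)>\ve$, and $L=\ve(I-Q)$. The stochastic matrix $Q$ sends each $a_j$ to $b$, $b$ to $c$, and $c$ to a uniformly chosen $a_j$. The MDP is that of Lemma~\ref{lem:real} with a parameter $\kappa\in(0,\ve]$ and zero rewards. The Routh--Hurwitz computation in their Example~4.5 shows that $\lambda>0$ for $\eta\in(\ve,3\ve)$.

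\begin{corollary}
In this family, if $\eta\in(\ve,3\ve)$ and \eqref{eq:small} holds, then the iterates diverge at rate $\lambda$ from every initialization with $v_0\neq v_*$.
\end{corollary}

\begin{proof}
Since $d_\mu(c)>\kappa$, the action not used by $\pi$ leads from every state to $c$ with positive probability. This gives (C1). If $z$ is an eigenvalue of $-A_\eta$ with $\Re z>0$, then $e^\top(\zeta I-Q)^{-1}$ is a left eigenvector, where $\zeta=1+z/\ve$. Since $e^\top Q^3=e^\top$, it is a nonzero multiple of $e^\top(\zeta^2I+\zeta Q+Q^2)$. The entries of this vector are
\[
\zeta^2+\zeta/m+1/m,\qquad\zeta^2+m\zeta+1,\qquad\zeta^2+\zeta+m .
\]
A quadratic with positive coefficients has no root with positive real part, so (C2) holds. Apply Theorem~\ref{thm:div}(c).
\end{proof}

Condition \eqref{eq:small} holds throughout $(\ve,3\ve)$ for their reported parameters $m=23$, $\kappa=1/550$, and $\alpha_t=0.45/(10^4+t+1)^{0.6}$.

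\section{Related Work}

This work builds most directly on \citet{az}. We take from them the determinant criterion for imaginary eigenvalues, the two-action MDP, and the use of cycles and duplicated states. The results differ in three ways. First, their counterexamples have at least 25 states and regain stability for large $\eta$, whereas Example~\ref{ex:eight} has the least possible size and stays unstable. Second, their Theorem~4.4 restricts the form of a stability region, and Theorem~\ref{thm:regions} supplies the converse. Third, their instability theorem concerns the ODE, and Theorem~\ref{thm:div} answers their question about the iterates. The convergence conditions of \citet{blaser} restrict $\eta$ or the policies, while Theorem~\ref{thm:seven} restricts only the number of states.

The matrix $A_\eta$ is a nonnegative rank-one perturbation of a singular $M$-matrix. For general perturbations of this kind, \citet{bierkens} prove stability in dimension two under a nondegeneracy condition. \citet{anehila} give an unstable example in dimension three and, using a weakly closed cycle, an example in dimension four that is unstable for all large perturbations. In differential TD, the row vector of the perturbation and the null vector of $L$ are both $e$. Theorem~\ref{thm:seven} and Example~\ref{ex:eight} show that this structure raises the first unstable dimension to exactly eight. The envelope in Section~\ref{sec:seven} is the support function of a planar polygon, and the use of such polygons to locate eigenvalues goes back to \citet{dmitriev}. The last step of Theorem~\ref{thm:regions} is an elementary case of positive realization, as in the theory of phase-type distributions \citep{ocinneide}.

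The proof of Theorem~\ref{thm:div} adapts classical tools of stochastic approximation. The Poisson equation for Markovian noise is standard \citep{benveniste}, and normalized linear recursions appear in \citet{oja}. The scheme of first leaving a shrinking neighborhood and then staying away is due to \citet{pemantle}; see also \citet{brandiere}. Those two works exclude convergence to an unstable point at which the noise is nondegenerate. Applying the scheme to the direction of the error gives a growth rate as well, and it allows the noise to vanish at the solution.

\section{Conclusion}

For each fixed $\eta>0$, differential TD with a global clock converges on all $n$-state problems if and only if $n\leq7$. From eight states on, it can diverge almost surely, and no problem-independent choice of $\eta$ prevents this. As the number of states grows, every stability region allowed by Lemma~\ref{lem:known}(iii) occurs.

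Some questions are not addressed here. The constant $\ve_n$ in Example~\ref{ex:eight} comes from a continuity argument and is not computed. We do not know the least number of states needed for a stability region with a given number of components, nor how the iterates behave in the boundary case $\lambda=0$. It would also be interesting to find the corresponding threshold for differential $Q$-learning.

\end{document}
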